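# Continuum Limits of Lipschitz Learning on Graphs of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roith and Bungert proved that the energy of Lipschitz learning Γ-converges to $\|\nabla u\|_{L^\infty}$ if the resolution $r_n$ of the data is negligible compared with the bandwidth $s_n$. We study what remains of this theorem if only $r_n\le\rho s_n$ for a small fixed $\rho$. Then every supremal Finsler functional within a factor $1+\tau$ of the Euclidean one is a Γ-limit, even for asymptotically uniform data and graphs of bounded degree.

For kernels whose optimal edge length is a maximum of order $\gamma\in[1,2]$, the largest such $\tau$ has the exact order $\rho^{2d\gamma/(2+(d-1)\gamma)}$ in every dimension $d\ge2$. Unweighted graphs have a critical dimension: the order is $\rho$ for $d=2$, it is $\rho$ up to a logarithm for $d=3$, and it is polynomially smaller for $d\ge4$. In the last case we bound the exponent from both sides but do not determine it. The upper bounds follow from a mean error estimate for graph distances on arbitrary point clouds. For $\gamma<2$, and for unweighted graphs with $d\ge4$, it is of smaller order than the sharp uniform estimate.

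**Keywords:** Lipschitz learning, Gamma-convergence, Finsler metrics, geometric graphs, distance functions, ground states

**AMS Subject Classification:** 35R02, 49J45, 52C10, 65N12, 68T05

## 1 Introduction

In graph-based semi-supervised learning, labels $g$ are known on a small part $\mathcal O$ of a weighted graph $(V,\omega)$ and have to be inferred on the rest. Lipschitz learning [18] does this by solving
$$\min_{\mathbf u:V\to\mathbb R}\ \max_{x,y\in V}\ \omega(x,y)|\mathbf u(x)-\mathbf u(y)|\qquad\text{subject to }\mathbf u=g\text{ on }\mathcal O .$$
For geometric graphs, Roith and Bungert [19] identified the large data limit as the minimization of $\|\nabla u\|_{L^\infty}$. Their theorem needs no sampling model. It only asks that the largest hole in the data be negligible compared with the bandwidth. The price is that the vertex degrees must tend to infinity.

The goal of this paper is to find out how much is lost when the ratio of these two lengths is merely small. A cubic lattice shows that distances can then be distorted in a few special directions. We ask for the largest distortion that can be prescribed freely, at every point and in every direction. This leads to point clouds which are slow in all directions at once. We construct such clouds and prove a Fourier-analytic obstruction which limits how slow they can be.

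### 1.1 Assumptions and Main Results

Let $d\ge2$, let $\Omega\subset\mathbb R^d$ be open, bounded and convex, and let $\Omega_n\subset\overline\Omega$ be finite. We fix a measurable closest point projection $p_n:\overline\Omega\to\Omega_n$ and put $r_n:=\sup_x|x-p_n(x)|$. For a kernel $\eta:[0,\infty)\to[0,\infty)$ and a bandwidth $s_n\in(0,1]$, the discrete energy is
$$E_n(\mathbf u):=\frac1{s_n}\max_{x,y\in\Omega_n}\eta\Big(\frac{|x-y|}{s_n}\Big)|\mathbf u(x)-\mathbf u(y)| .$$
It is extended to $L^\infty(\Omega)$ by $E_n(\mathbf u\circ p_n):=E_n(\mathbf u)$, and by $+\infty$ on all other functions.

As in [19], the kernel is non-increasing, positive and continuous at $0$, and supported in an interval $[0,R]$. We call $\kappa:=1/\eta\in(0,\infty]$ the edge cost and assume one of the following.

- **(KU)** The graph is unweighted: $\eta=\mathbf 1_{[0,1]}$.
- **(Kγ)** For some $\gamma\in[1,2]$ and $c_\eta,C_\eta>0$ we have $\kappa(t)-t\ge c_\eta|t-1|^\gamma$ for all $t\ge0$, and $\kappa(t)-t\le C_\eta|t-1|^\gamma$ for $t$ near $1$.

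The truncated Gaussian $e^{(1-t^2)/2}\mathbf 1_{[0,2]}(t)$ has $\gamma=2$, and the trapezoid $\min\{1,(3-2t)_+\}$ has $\gamma=1$. The unweighted kernel satisfies the first inequality of (Kγ) with $\gamma=1$, but not the second.

In all cases $\max_t t\eta(t)=\eta(1)=1$. So, leaving labels aside, the result of [19] is that $s_n\to0$ and $r_n/s_n\to0$ imply $E_n\xrightarrow{\Gamma}\|\nabla\cdot\|_{L^\infty}$ in $L^\infty(\Omega)$.

For $\tau\ge0$ let $\mathcal H_\tau$ be the set of continuous functions $H$ on $\overline\Omega\times\mathbb R^d$ such that each $H(x,\cdot)$ is a norm and
$$\frac{|p|}{1+\tau}\le H(x,p)\le|p| .$$
We put $\mathcal E_H(u):=\operatorname{ess\,sup}_{x\in\Omega}H(x,\nabla u(x))$ for $u\in W^{1,\infty}(\Omega)$, and $\mathcal E_H(u):=\infty$ otherwise. We call $H$ *$\rho$-attainable* if $E_n\xrightarrow{\Gamma}\mathcal E_H$ for some clouds and bandwidths with $s_n\to0$ and $r_n\le\rho s_n$. The quantity of interest is
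$$\tau^*(\rho):=\sup\{\tau:\text{ every }H\in\mathcal H_\tau\text{ is }\rho\text{-attainable}\}.$$

The graph distance on $\Omega_n$ is
$$d_n(x,y):=\min\Big\{\sum_{i=0}^{m-1}s_n\,\kappa\Big(\frac{|x_{i+1}-x_i|}{s_n}\Big):\ m\ge0,\ x_i\in\Omega_n,\ x_0=x,\ x_m=y\Big\},$$
and we write $d_n(x,y):=d_n(p_n(x),p_n(y))$ for $x,y\in\overline\Omega$. Our results involve the following rates.

| Kernel | Dimension | $\tau_-(\rho)$ | $\tau_+(\rho)$ |
|---|---|---|---|
| (Kγ) | $d\ge2$ | $\rho^{2d\gamma/(2+(d-1)\gamma)}$ | $\rho^{2d\gamma/(2+(d-1)\gamma)}$ |
| (KU) | $d=2$ | $\rho$ | $\rho$ |
| (KU) | $d=3$ | $\rho/\log(1/\rho)$ | $\rho$ |
| (KU) | $d=4$ | $(\rho/\log(1/\rho))^{3/2}$ | $\rho^{8/7}$ |
| (KU) | $d\ge5$ | $\rho^{2d/(d+1)}$ | $\rho^{2d/(d+3)}$ |

**Main results.** Throughout, $c,C,\rho_0>0$ depend only on $d,\eta,\Omega$, and $0<\rho\le\rho_0$.

**Theorem 1.1 (Arbitrary continuum limits).** *For every $H\in\mathcal H_{c\tau_-(\rho)}$ and every null sequence $(s_n)$ there are clouds $\Omega_n$ such that*
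$$E_n\xrightarrow{\Gamma}\mathcal E_H .$$
*For large $n$ they satisfy $r_n\le\rho s_n$, and all degrees are at most $C\rho^{-d}$. Their empirical measures converge weakly to the uniform distribution on $\Omega$.*

**Theorem 1.2 (Mean error of graph distances).** *Let $s_n\in(0,1]$.*

*(i) Every cloud with $r_n\le\rho s_n$ satisfies*
$$\frac1{|\Omega|^2}\int_\Omega\int_\Omega\big|d_n(x,y)-|x-y|\big|\,dx\,dy\le C\big(s_n+\tau_+(\rho)\big).$$

*(ii) There is a cloud with $r_n\le\rho s_n$ such that*
$$d_n(x,y)\ge\big(1+c\tau_-(\rho)\big)|x-y|-s_n\qquad\text{for all }x,y\in\Omega_n .$$

**Corollary 1.3.** *We have $c\,\tau_-(\rho)\le\tau^*(\rho)\le C\,\tau_+(\rho)$.*

Thus the scaling condition of [19] cannot be replaced by any fixed bound on $r_n/s_n$, even if one knows the data distribution and allows a different constant in the limit. On the other hand, the choice $H(x,p)=|p|$ shows that the condition is not necessary for an individual sequence of clouds.

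**Remark 1.4.** The average in Theorem 1.2(i) matters. Take the lattice $\ell\mathbb Z^d$ at bandwidth one, with $1/\ell\in\mathbb N+\frac12$. Every edge vector $v$ has $|v_1-1|\ge\ell/2$. Hence $\big||v|-1\big|\ge\ell/4$ or $|v|-v_1\ge\ell/4$, and so $\kappa(|v|)\ge v_1+c\ell^\gamma$, with $\gamma=1$ for (KU). The relative error along the first axis is therefore at least of order $\rho^\gamma$. This is much larger than $\tau_+(\rho)$ for (Kγ) with $\gamma<2$, and for (KU) with $d\ge4$.

### 1.2 Related Work

Calder [10] proved consistency of the graph infinity Laplacian under a stronger scaling condition. Bungert, Calder and Roith [6] obtained rates for $r_n/s_n\to0$, starting from a uniform estimate for graph distances with relative error $O(r_n/s_n)$. For unweighted graphs this estimate is also in Arias-Castro, Channarond, Pelletier and Verzelen [1]. They show, using points on an interval, that an error of this order can affect half of all pairs. By Theorem 1.2, such an error can affect all distant pairs in the plane, and up to a logarithm in three dimensions. For $d\ge4$ and $s_n\ll r_n/s_n\ll1$ it can only affect a vanishing fraction of pairs.

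On random data one can say more. Convergence rates at the connectivity scale are proved in [7] for the singular kernel $1/t$. For uniform random points in the plane, Díaz, Mitsche, Perarnau and Pérez-Giménez [14] bound the relative error of the hop distance with exponent $4/3$. We use their idea of a greedy path in a thin strip. The exponent $2d/(d+1)$ also occurs for the convex hull of the lattice points in a ball [3]. Theorem 1.2(i) assumes neither randomness nor lattice structure. For the graph Dirichlet energy, a counterexample to Γ-convergence at the connectivity threshold is given by Mercer and van Gennip [20].

Our tools have several further sources. The link between supremal functionals and distances is developed in [15]. The approximation of Finsler metrics by isotropic or two-phase continuum metrics is studied in [5, 12, 13], and the fast segments of Section 4 are a discrete version of that idea. There the slow phase is given, whereas here it has to be created by the positions of the points alone. Lemma 5.1 is an analogue, for a fixed cloud, of the random Minkowski theorem of Athreya and Margulis [2]. Its proof combines averaging over rotations, as in discrepancy theory [4], with a splitting into high and low frequencies, as in [16].

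### 1.3 Outline

Section 2 reduces Γ-convergence to convergence of distances. Section 3 constructs clouds that are slow in all directions and proves Theorem 1.2(ii). In Section 4 we add a vanishing fraction of points to these clouds and obtain Theorem 1.1. Section 5 proves Theorem 1.2(i) and Corollary 1.3. Section 6 treats ground states.

## 2 Mathematical Background

The material in this section is essentially standard. We include proofs in the form that we need.

### 2.1 Graph Distances and Γ-Convergence

For a locally finite set $X\subset\mathbb R^d$, let $D_X$ be its graph distance at bandwidth one. Since $\kappa(t)\ge t$, the cost of a path is at least its Euclidean length. Moreover $\kappa\le1$ on $[0,1]$.

Suppose that $x,y\in X$ and that every point of the segment $[x,y]$ is within $\rho\le1/4$ of $X$. Cut the segment into steps of length at most $1-2\rho$ and project the division points to $X$. This gives
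$$D_X(x,y)\le(1+4\rho)|x-y|+1. \tag{2.1}$$
In particular, if $r_n\le s_n/4$, then
$$|x-y|-s_n\le d_n(x,y)\le2|x-y|+2s_n\qquad(x,y\in\overline\Omega). \tag{2.2}$$
Summing along paths shows that $E_n(\mathbf u)$ is the Lipschitz constant of $\mathbf u$ with respect to $d_n$.

For a metric $\delta$, let $\operatorname{Lip}_\delta(u)$ be the Lipschitz constant of the continuous representative of $u$, or $\infty$ if there is none. To include labels, let $\mathcal O\subset\overline\Omega$ be finite, possibly empty, and let $g\in C(\overline\Omega)$. We denote by $E_{n,\rm cons}$ the functional $E_n$ with the constraint $\mathbf u=g$ on $p_n(\mathcal O)$.

**Lemma 2.1.** *Let $s_n\to0$ and $r_n\le s_n/4$.*

*(i) A subsequence of $(d_n)$ converges uniformly to a metric $\delta$ with $|x-y|\le\delta(x,y)\le2|x-y|$.*

*(ii) If $d_n\to\delta$ uniformly, then $E_{n,\rm cons}$ Γ-converges to $\operatorname{Lip}_\delta$ with the constraint $u=g$ on $\mathcal O$. If $\mathcal O\ne\emptyset$, sequences of minimizers are relatively compact and their cluster points minimize the limit.*

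*Proof.* By (2.2) and the triangle inequality, the functions $d_n$ are equi-Lipschitz up to an error $O(s_n)$. The Arzelà–Ascoli argument gives (i).

If $E_{n,\rm cons}(u_n)\le L$, then $|u_n(x)-u_n(y)|\le L\,d_n(x,y)$ on $\overline\Omega$. Such a sequence is bounded if it converges in $L^\infty$ or if $\mathcal O\neq\emptyset$. The same argument then gives a uniformly convergent subsequence. Its limit $u$ satisfies $\operatorname{Lip}_\delta(u)\le L$ and $u=g$ on $\mathcal O$. This proves the liminf inequality and compactness.

Now let $\operatorname{Lip}_\delta(u)=L<\infty$ and $u=g$ on $\mathcal O$. Take a finite $\varepsilon$-net $Z\supset\mathcal O$ of $\overline\Omega$. For large $n$, assign to $p_n(z)$ the value $g(p_n(z))$ if $z\in\mathcal O$, and the value $u(z)$ if $z\in Z\setminus\mathcal O$. These data have $d_n$-Lipschitz constant at most $L+o(1)$. Their McShane extensions satisfy
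$$\limsup_n E_{n,\rm cons}(u_n)\le L,\qquad\limsup_n\|u_n-u\|_{L^\infty}\le4L\varepsilon .$$
A diagonal sequence proves the limsup inequality. The statement about minimizers is the usual consequence of Γ-convergence and compactness. ∎

For $H\in\mathcal H_\tau$ let $F(x,v):=\max_{|p|=1}p\cdot v/H(x,p)$ be the dual norm. It is continuous and satisfies $|v|\le F(x,v)\le(1+\tau)|v|$. Let $d_F(x,y)$ be the infimum of the $F$-lengths of polygonal curves in $\Omega$ from $x$ to $y$, extended continuously to $\overline\Omega$. Then
$$\operatorname{Lip}_{d_F}=\mathcal E_H. \tag{2.3}$$
Indeed, if $\operatorname{Lip}_{d_F}(u)\le L$, then $\nabla u(x)\cdot v\le LF(x,v)$ at each point of differentiability, so $\mathcal E_H(u)\le L$. Conversely, if $\mathcal E_H(u)\le L$, the mollifications of $u$ satisfy $H(x,\nabla u_\varepsilon)\le L+o(1)$ locally uniformly, and we integrate along polygons.

### 2.2 Periodic Point Clouds

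**Definition 2.2.** Let $\sqrt d\,\ell\le1/4$. An *$\ell$-cloud* is a set $X\subset\mathbb R^d$ which has exactly one point in each cell $\ell(z+[0,1)^d)$, $z\in\mathbb Z^d$, and is invariant under $T\mathbb Z^d$ for some $T\in\ell\mathbb N$. It is *$\tau$-slow* if
$$D_X(x,y)\ge(1+\tau)|x-y|-1\qquad\text{for all }x,y\in X.$$

We need a weak form of Burago's theorem on periodic metrics [9].

**Lemma 2.3.** *For every $\ell$-cloud there are a norm $\|\cdot\|_X$ and a constant $C_X$ such that $D_X(x,y)\ge\|x-y\|_X-C_X$ for all $x,y\in X$, and*
$$D_X(x,y)\le\|x-y\|_X+o(|x-y|)\qquad\text{as }|x-y|\to\infty .$$
*If $X$ is $\tau$-slow, then $\|v\|_X\ge(1+\tau)|v|$.*

*Proof.* Fix $x_0\in X$ and put $b(z):=D_X(x_0,x_0+z)$ for $z\in T\mathbb Z^d$. This function is even and subadditive, and $|z|\le b(z)\le2|z|+1$. By Fekete's lemma, $\|z\|_X:=\lim_k b(kz)/k$ exists and is at most $b(z)$. It extends to a norm on $\mathbb R^d$.

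For $x,y\in X$ there is $z\in T\mathbb Z^d$ such that $|y-x-z|$ and $|D_X(x,y)-b(z)|$ are bounded in terms of $X$ alone. This gives the lower bound.

Given $\varepsilon\in(0,1)$, choose finitely many $z_j\in T\mathbb Z^d$ with $\varepsilon$-dense directions. After passing to multiples, $b(z_j)\le(1+\varepsilon)\|z_j\|_X$. Every $z\in T\mathbb Z^d$ has the form $kz_j+z'$ with $|z'|\le\varepsilon|z|+\max_j|z_j|$. Hence $b(z)\le\|z\|_X+C\varepsilon|z|+C_{X,\varepsilon}$. This gives the upper bound, which implies the last assertion. ∎

## 3 Point Clouds That Are Slow in All Directions

### 3.1 Randomly Perturbed Grids

The first construction is a path-counting argument of the kind used in first-passage percolation [17].

**Lemma 3.1.** *Assume (Kγ), or (KU) with $\gamma:=1$, and put $q:=\frac1\gamma+\frac{d-1}2$. For all small $\ell$ there is a $c\ell^{d/q}$-slow $\ell$-cloud.*

Note that $d/q=2d\gamma/(2+(d-1)\gamma)$.

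*Proof.* For $\theta\in S^{d-1}$ put $e_\theta(v):=\kappa(|v|)-\theta\cdot v$. In polar coordinates $v=t\omega$,
$$e_\theta(v)\ge c|t-1|^\gamma+\tfrac t2|\omega-\theta|^2,$$
and $e_\theta(v)=\infty$ for $t>R$. Therefore, for $\lambda>0$,
$$I:=\int_{\mathbb R^d}e^{-e_\theta(v)/\lambda}\,dv\le C\int_0^Rt^{d-1}\Big(\frac\lambda t\Big)^{\frac{d-1}2}e^{-c|t-1|^\gamma/\lambda}\,dt\le C\lambda^q .$$
Choose $\lambda=c_0\ell^{d/q}$ with $c_0$ so small that $I\le e^{-3}\ell^d$. Let $k:=\lfloor1/\lambda\rfloor$ and choose $T\in\ell\mathbb N$ with $kR<T\le kR+1$. Place an independent uniform point in each cell of $[0,T)^d$, and extend periodically to obtain $X$.

Consider
$$\Sigma_\theta:=\sum\exp\Big(-\frac1\lambda\sum_{i=0}^{k-1}e_\theta(x_{i+1}-x_i)\Big),$$
where the outer sum runs over all tuples of distinct points $x_0,\dots,x_k\in X$ with $x_0\in[0,T)^d$. In a nonzero term, all mutual distances are less than $T$. The cells of the points are then distinct modulo $T\mathbb Z^d$, and points in such cells are independent. Summing over tuples of cells gives
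$$\mathbb E\,\Sigma_\theta\le\ell^{-d(k+1)}T^dI^k\le(T/\ell)^de^{-3k}.$$

Let $\Theta$ be a $(\lambda/R)$-net of the sphere with at most $C\lambda^{1-d}$ elements. By Markov's inequality, the probability that $\Sigma_\theta\ge e^{-2k}$ for some $\theta\in\Theta$ is at most $C\lambda^{1-d}(T/\ell)^de^{-k}$. This is less than one for small $\ell$. Fix an outcome for which no such $\theta$ exists. Then every self-avoiding path $x_0,\dots,x_k$ in the graph costs at least
$$\max_{\theta\in\Theta}\theta\cdot(x_k-x_0)+2k\lambda\ \ge\ |x_k-x_0|+k\lambda .$$

A shortest path from $x$ to $y$ is self-avoiding and has $m\ge|x-y|/R$ edges. Cutting it into blocks of $k$ edges and a remainder gives
$$D_X(x,y)\ge|x-y|+k\lambda\lfloor m/k\rfloor\ge(1+\lambda/R)|x-y|-1 .\qquad∎$$

### 3.2 Empty Slabs

An unweighted graph has no edges longer than the optimal one. So a path cannot make up for the delay caused by thin empty slabs placed at intervals slightly shorter than one. We remove such slabs for a whole net of directions and show that no cell is used up.

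**Lemma 3.2.** *Assume (KU). For all small $\ell$ there is a $\tau$-slow $\ell$-cloud with*
$$\tau=c\,\ell\quad(d=2),\qquad\tau=c\Big(\frac{\ell}{\log(1/\ell)}\Big)^{\frac{d-1}2}\quad(d\ge3).$$

*Proof.* Put $t:=\ell/100$ if $d=2$. If $d\ge3$, put $t:=\varepsilon_d\ell/\log(1/\ell)$ with $\varepsilon_d>0$ chosen below.

**Step 1: The slabs.** Take a $(\sqrt t/2)$-net $\omega_1,\dots,\omega_N$ of the sphere with $N\le Ct^{-(d-1)/2}$. Put
$$L:=\lceil8/t\rceil,\qquad P:=2L+N,$$
and let $T$ be the least multiple of $\ell$ with $T\ge\sqrt d\,P/t$. Choose $\xi_i\in(P/T)\mathbb Z^d$ within $t/2$ of $(1+\frac72t)\omega_i$. Then
$$1+3t\le|\xi_i|\le1+4t,$$
and the directions $\theta_i:=\xi_i/|\xi_i|$ form a $\sqrt t$-net of the sphere.

Let $\varphi_1,\dots,\varphi_N$ be independent and uniform in $[0,P]$. Define
$$a_i(x):=\xi_i\cdot x+\varphi_i,\qquad S_i:=\big\{x:\ a_i(x)\in P\mathbb Z+\{0,1,\dots,L\}+[0,4t]\big\}.$$
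Each $S_i$ is $T\mathbb Z^d$-periodic, and for every $x$,
$$\mathbb P(x\in S_i)=4t(L+1)/P\le40/N. \tag{3.1}$$
A cell $Q$ meets at most one slab of $S_i$, and this slab has width at most $4t$. Hence
$$|Q\cap S_i|\le K\,\frac t\ell\,|Q|,\qquad K:=4d^{(d-1)/2}. \tag{3.2}$$

**Step 2: With positive probability, no cell is covered by $\bigcup_iS_i$.** By periodicity it suffices to consider the $(T/\ell)^d$ cells in $[0,T)^d$.

*Case $d=2$.* There are at most $C\ell^{-6}$ cells. By (3.2), a covered cell meets at least $13$ of the sets $S_i$. A given cell meets them independently, each with probability at most $\sqrt2\ell(1+4t)+4t\le2\ell$. So it is covered with probability at most $(2\ell N)^{13}\le C\ell^{13/2}$. A union bound finishes this case.

*Case $d\ge3$.* Fix a cell $Q$ and put $Q_i:=Q\setminus(S_1\cup\dots\cup S_i)$, with $Q_0:=Q$. Let $v_0:=e^{-162}$ and
$$W_i:=\begin{cases}|Q_{i-1}\cap S_i|/|Q_{i-1}|&\text{if }|Q_{i-1}|\ge v_0|Q|,\\0&\text{otherwise.}\end{cases}$$
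By (3.2) we have $0\le W_i\le b:=Kt/(v_0\ell)$, and $b\le1/2$ for small $\ell$. By (3.1) we have $\mathbb E[W_i\mid\varphi_1,\dots,\varphi_{i-1}]\le40/N$. Since $e^z\le1+2z$ on $[0,1]$, successive conditioning gives $\mathbb E\exp(\sum_iW_i/b)\le e^{80/b}$. Thus
$$\mathbb P\Big(\sum_iW_i\ge81\Big)\le e^{-1/b}=\ell^{(d+1)^2},$$
where we have chosen $\varepsilon_d:=v_0/(K(d+1)^2)$.

If $\sum_iW_i<81$, then induction and the inequality $1-z\ge e^{-2z}$ on $[0,\frac12]$ show that
$$|Q_i|=|Q|\prod_{j\le i}(1-W_j)\ge v_0|Q|\qquad\text{for all }i.$$
So $Q$ is not covered. For small $\ell$ we have $t\ge\ell^2$ and $T\le Ct^{-(d+1)/2}$, so there are at most $C\ell^{-d(d+2)}$ cells. Since $(d+1)^2>d(d+2)$, a union bound applies again.

In both cases we obtain an $\ell$-cloud $X$ which is disjoint from all $S_i$.

**Step 3: The cloud is slow.** Consider a path in $X$ from $x$ to $y\ne x$ with $m$ edges. Put $v:=(y-x)/|y-x|$ and choose $i$ with $|v-\theta_i|\le\sqrt t$. Then $v\cdot\theta_i\ge1-t/2$, which implies
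$$|2v-\theta_i|\le1+t,\qquad a_i(y)-a_i(x)\ge|x-y| .$$
So $[a_i(x),a_i(y)]$ contains at least $|x-y|/P-2$ intervals of the form $[jP,jP+L]$.

Fix one such interval. Take the first vertex with $a_i\ge jP+L$, and the last vertex before it with $a_i\le jP$. The vertices strictly between these two form a subpath on which $jP<a_i<jP+L$. Let it have $m'$ edges and displacement $\Delta$. Since $a_i$ changes by at most $1+4t\le2$ along an edge, $\xi_i\cdot\Delta\ge L-4$.

On this subpath the fractional part of $a_i$ lies in $(4t,1)$. Two such values whose integer parts differ by at least two are more than $1+4t$ apart. So $\lfloor a_i\rfloor$ changes by at most one along each edge, and $\xi_i\cdot\Delta\le m'+1$. In particular $m'\ge L-5\ge3/t$. Using $|\Delta|\le m'$ and $1/(1+3t)\le1-2t$, we get
$$v\cdot\Delta=\frac{\theta_i\cdot\Delta}2+\frac{(2v-\theta_i)\cdot\Delta}2\le\frac{m'+1}{2(1+3t)}+\frac{(1+t)m'}2\le m'-\frac{tm'-1}2\le m'-1 .$$

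The subpaths for different $j$ are disjoint, and every other edge advances by at most one in direction $v$. Hence
$$m\ge|x-y|+\Big(\frac{|x-y|}P-2\Big)_+\ge\Big(1+\frac1{2P}\Big)|x-y|-1 .$$
Since $P\le C\max\{t^{-1},t^{-(d-1)/2}\}$, the lemma follows. ∎

**Proof of Theorem 1.2(ii).** Let $B(x_*,r_*)\subset\Omega$. By convexity, $B(x+\alpha(x_*-x),\alpha r_*)\subset\Omega$ for all $x\in\overline\Omega$ and $\alpha\in(0,1]$. Let $X$ be an $\ell$-cloud with $\ell$ small, and take $\alpha r_*=2\sqrt d\,\ell s_n$. This ball contains a point of $s_nX$, so $s_nX\cap\overline\Omega$ has resolution at most $C_\Omega\ell s_n$.

Put $\ell:=\rho/C_\Omega$. Use Lemma 3.2 for (KU) with $d\le4$, and Lemma 3.1 otherwise. This gives a $c\tau_-(\rho)$-slow cloud $X$. Deleting vertices does not decrease distances, so $\Omega_n:=s_nX\cap\overline\Omega$ has the required properties. ∎

## 4 Γ-Convergence to a Prescribed Functional

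Points placed on a segment at spacing exactly $s_n$ form a lane on which graph distance and Euclidean distance agree. We mix such lanes with a slow cloud to produce all intermediate speeds.

**Proof of Theorem 1.1.** Let $X$ be the $\tau$-slow cloud from the previous proof, with $\tau=c\tau_-(\rho)\le1$, and let $H\in\mathcal H_\tau$. By Lemma 2.1 and (2.3), it suffices to arrange that $d_n\to d_F$ uniformly. Fix $\varepsilon\in(0,1)$. In Steps 1–3, the symbols $O$ and $o$ refer to $n\to\infty$ with $X$, $H$ and $\varepsilon$ fixed.

**Step 1: Construction.** Choose a finite $\varepsilon$-net $Z\subset\Omega$ of $\overline\Omega$. Join each pair $z,z'\in Z$ by a polygon in $\Omega$ of $F$-length at most $d_F(z,z')+\varepsilon$.

After subdivision, the union of these polygons consists of finitely many segments which meet only at endpoints. By erasing loops, we may assume that each polygon uses each segment at most once. We subdivide further, so that $F(\cdot,v)$ oscillates by at most $\varepsilon$ on each segment with unit direction $v$. Finally we shorten all segments at both ends, removing a total length of at most $\varepsilon$.

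This leaves compact segments $I_1,\dots,I_M\subset\Omega$ with unit directions $v_j$ and mutual distances at least some $\zeta>0$. Put $f_j:=\max_{I_j}F(\cdot,v_j)$. By Lemma 2.3,
$$d_F(x,y)\le f_j|x-y|\ \ \text{on }I_j,\qquad d_F(x,y)\le\|x-y\|_X\ \ \text{on }\overline\Omega. \tag{4.1}$$
Since $1\le f_j\le1+\tau\le\|v_j\|_X$, there is $\alpha_j\in[0,1]$ with
$$\alpha_j+(1-\alpha_j)\|v_j\|_X=f_j. \tag{4.2}$$

Cut each $I_j$ into $m_n:=\lceil s_n^{-1/2}\rceil$ equal pieces. In each piece, call the half-open initial part of relative length $\alpha_j$ a *lane*. On each lane put vertices at spacing $s_n$, starting at its initial point. Let $\Omega_n$ consist of these lane vertices and of $s_nX\cap\overline\Omega$. Then $r_n\le\rho s_n$.

**Step 2: Upper bound.** The endpoints of a lane of length $h$ have $d_n$-distance at most $h+O(s_n)$. If the rest of the piece has length $h'$, its endpoints have distance at most $h'\|v_j\|_X+o(1/m_n)$ by Lemma 2.3. Here we use that the corresponding shortest path in $s_nX$ has length $O(1/m_n)$, and so stays in $\Omega$ for large $n$.

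Since $s_n=o(1/m_n)$, (4.2) shows that the endpoints of $I_j$ have distance at most $f_j|I_j|+o(1)$. We follow the polygons, whose lengths are at most $C$. We use (2.2) for the removed parts and to pass from $Z$ to $\overline\Omega$. This yields
$$d_n\le d_F+C\varepsilon+o(1)\qquad\text{uniformly on }\overline\Omega\times\overline\Omega .$$

**Step 3: Lower bound.** Take a shortest path between vertices $x$ and $y$. Let $a_1$ be its first lane vertex, and let $b_1$ be its last lane vertex on the same lane as $a_1$. Let $a_2$ be its first lane vertex after $b_1$, and continue in this way. We obtain pairs $(a_i,b_i)$, $1\le i\le J$, on distinct lanes, so $J\le Mm_n$. Put $b_0:=x$ and $a_{J+1}:=y$.

The part of the path from $a_i$ to $b_i$ costs at least $|a_i-b_i|$. The part from $b_i$ to $a_{i+1}$ has all its inner vertices in $s_nX$, and its first and last edges have length at most $Rs_n$. By Lemma 2.3 it costs at least $\|a_{i+1}-b_i\|_X-O(s_n)$. Therefore
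$$d_n(x,y)\ge\sum_{i=1}^J|a_i-b_i|+\sum_{i=0}^J\|a_{i+1}-b_i\|_X-O(\sqrt{s_n}). \tag{4.3}$$

Split the list $a_1,b_1,\dots,a_J,b_J$ into maximal runs of consecutive entries on the same segment $I_j$. The path has Euclidean length at most $C$ by (2.2), so there are at most $1+C/\zeta$ runs.

Let $\mu_j$ be the measure on $I_j$ with density $1$ on the lanes and $\|v_j\|_X$ elsewhere. Each term of (4.3) within a run is at least the $\mu_j$-measure of the segment between its two points. By (4.2) and (4.1), a run from $a$ to $b$ therefore contributes at least
$$\mu_j([a,b])\ge f_j|a-b|-O(1/m_n)\ge d_F(a,b)-O(1/m_n).$$
By (4.1), each remaining term is at least the $d_F$-distance between its two points. The triangle inequality now gives $d_n\ge d_F-o(1)$ uniformly.

**Step 4: Conclusion.** For fixed $\varepsilon$ there are $O(1/s_n)=o(s_n^{-d})$ lane vertices. For large $n$, a ball of radius $Rs_n$ meets at most two lanes, and so contains at most $4R+2$ lane vertices. Let $\varepsilon=\varepsilon_n\to0$ so slowly that these two properties persist and the errors in Steps 2 and 3 tend to zero. Then $d_n\to d_F$ uniformly.

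The statements on degrees and empirical measures follow, because $s_nX$ has exactly one point in each grid cube of side $\ell s_n$. ∎

## 5 The Mean Error on Arbitrary Point Clouds

### 5.1 Empty Cylinders Are Rare

For $\theta\in S^{d-1}$ and $h,w>0$, write $v^\perp:=v-(v\cdot\theta)\theta$ and
$$Z_\theta(h,w):=\{v:\ |v\cdot\theta|\le h,\ |v^\perp|\le w\}.$$
The point of the next lemma is that $h$ may be much smaller than the cell size.

**Lemma 5.1.** *Let $X$ be an $\ell$-cloud with period $T$. Let $y\in[0,T)^d$ and $\theta\in S^{d-1}$ be independent and uniform. Then*
$$\mathbb P\big(X\cap(y+Z_\theta(h,w))=\emptyset\big)\le\frac{C_d\,\ell^d}{h\,w^{d-1}},$$
*where $C_d$ depends only on $d$.*

*Proof.* In this proof all constants depend only on $d$. Let $\mu:=\ell^d\sum_{x\in X}\delta_x$, and for $\xi\in T^{-1}\mathbb Z^d$ let
$$\hat\mu(\xi):=T^{-d}\int_{[0,T)^d}e^{-2\pi i\xi\cdot x}\,d\mu(x).$$
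For the test functions $f$ below, Parseval's identity reads $\mathbb E_y|\mu*f(y)|^2=\sum_\xi|\hat\mu(\xi)|^2|\hat f(\xi)|^2$.

**Step 1: Growth of the spectrum.** Let $\lambda\ge1/\ell$, and let $\chi$ be the uniform probability density on the centered cube of side $1/(2\lambda)$. A translate of this cube meets at most $2^d$ cells. Hence $0\le\mu*\chi\le(4\ell\lambda)^d$, while $\mu*\chi$ has mean one. Also $|\hat\chi(\xi)|\ge(2/\pi)^d$ for $|\xi|\le\lambda$. Parseval's identity gives
$$\sum_{|\xi|\le\lambda}|\hat\mu(\xi)|^2\le C(\ell\lambda)^d\qquad(\lambda\ge1/\ell). \tag{5.1}$$

**Step 2: Low frequencies.** Let $\psi$ be a real radial Schwartz function with $0\le\hat\psi\le1$ and $\hat\psi=1$ on the closed unit ball. Put $\Psi:=(M\ell)^{-d}\psi(\cdot/(M\ell))$. Comparing each point of $X$ with its cell, we find
$$|\mu*\Psi-1|\le\int_{\mathbb R^d}\ \sup_{|v|\le\sqrt d/M}|\psi(z+v)-\psi(z)|\,dz\le\frac12 \tag{5.2}$$
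everywhere, provided that $M=M(d)\ge1$ is large enough. Define the measure
$$\nu:=\sum_{|\xi|>1/(M\ell)}|\hat\mu(\xi)|^2\,\delta_\xi .$$
Then
$$\nu(B)\le C\ell^d|B|\qquad\text{for every ball }B\text{ centered at }0. \tag{5.3}$$
Indeed, $\nu(B)=0$ if the radius is at most $1/(M\ell)$. Otherwise we apply (5.1) with $\lambda$ equal to $M$ times the radius.

**Step 3: High frequencies.** Let $A_\theta v:=h(v\cdot\theta)\theta+wv^\perp$. Take a smooth even probability density $\phi$ supported in the unit ball, and put $\phi_\theta:=\phi(A_\theta^{-1}\cdot)/\det A_\theta$. Then $\phi_\theta$ is supported in $Z_\theta(h,w)$, and
$$|\hat\phi_\theta(\xi)|^2\le C(1+|A_\theta\xi|)^{-d-1}.$$

If the cylinder at $y$ is empty, then $\mu*\phi_\theta(y)=0$, whereas $\mu*\Psi*\phi_\theta(y)\ge1/2$ by (5.2). So the probability in question is at most
$$4\,\mathbb E_{y,\theta}\big|\mu*(\phi_\theta-\Psi*\phi_\theta)(y)\big|^2\le C\int m\,d\nu,\qquad m(\xi):=\mathbb E_\theta(1+|A_\theta\xi|)^{-d-1}.$$
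The function $m$ is radial and decreasing, so its superlevel sets are centered balls. By (5.3) and the layer cake formula,
$$\int m\,d\nu\le C\ell^d\int_{\mathbb R^d}m\,d\xi\le\frac{C\ell^d}{h\,w^{d-1}} .\qquad∎$$

### 5.2 Short Paths Between Typical Points

**Proof of Theorem 1.2(i).** For (KU) with $d\le3$ the claim follows from (2.1), so we exclude this case. By (2.2), it suffices to bound the mean of the positive part of $d_n(x,y)-|x-y|$.

**Reduction.** Put $V:=\Omega/s_n$, $Y:=\Omega_n/s_n$ and $\ell:=3\rho$. Extend $D_Y$ to $V$ by the closest point projection. After a translation, $\overline V\subset[0,T)^d$ for some $T\in\ell\mathbb N$ with $\max\{1,\operatorname{diam}V\}\le T\le C/s_n$.

We choose one point in each cell of $[0,T)^d$. If the center of the cell lies in $V$, we take a point of $Y$ within $\rho$ of the center. Otherwise we take the center itself. The periodic extension is an $\ell$-cloud $X$ with $X\cap V\subset Y$.

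The set $V':=\{x\in V:\operatorname{dist}(x,\partial V)>3\}$ is convex, and $|V\setminus V'|\le Cs_n|V|$. By (2.2), pairs with a point outside $V'$ contribute at most $Cs_n$ to the mean error.

We claim that there is a measurable function $f(y,\theta)\ge0$, periodic in $y$, with the following two properties. First, $\mathbb E_{y,\theta}f\le C\tau_+(\rho)$. Second, whenever $x$ and $x'=x+\Lambda\theta$ lie in $V'$, with $\Lambda>0$ and $|\theta|=1$,
$$D_Y(x,x')\le\Lambda+C+C\sum_{k=0}^{\lfloor\Lambda\rfloor}f(x+k\theta,\theta). \tag{5.4}$$

This implies the theorem. For each $k\le T$, polar coordinates for $x'-x$ and periodicity give
$$\int_{V'}\int_{V'}f(x+k\theta,\theta)\,dx'\,dx\le CT^{2d}\,\mathbb E f\le C|V|^2\tau_+(\rho).$$
Summing over $k$, dividing by $|V|^2$ and multiplying by $s_n$ gives the bound $C(s_n+\tau_+(\rho))$. It remains to construct $f$.

**Case 1: The kernel satisfies (Kγ).** Put
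$$\Phi_\theta(v):=|v\cdot\theta|^\gamma+|v^\perp|^2,\qquad f(y,\theta):=\min_{z\in X}\Phi_\theta(z-y).$$
Then $f\le C\ell^\gamma$ everywhere. If $f(y,\theta)>2\lambda$, the cylinder $y+Z_\theta(\lambda^{1/\gamma},\lambda^{1/2})$ is empty. With $q$ as in Lemma 3.1, Lemma 5.1 gives $\mathbb P(f>2\lambda)\le\min\{1,C\ell^d\lambda^{-q}\}$. For $q>1$, integration over $\lambda$ yields $\mathbb Ef\le C\ell^{d/q}$. The only other possibility is $q=1$ with $d=\gamma=2$, and then the pointwise bound gives the same conclusion.

For $0\le k\le\lfloor\Lambda\rfloor$, let $x_k=x+k\theta+v_k\in X$ realize $f(x+k\theta,\theta)$. The vectors $v_k$ are uniformly small if $\rho_0$ is small, so $x_k\in Y$. For $v:=v_{k+1}-v_k$ we have
$$1+v\cdot\theta\le|\theta+v|\le1+v\cdot\theta+\tfrac12|v|^2,\qquad|v|^2\le\Phi_\theta(v)\le2\Phi_\theta(v_k)+2\Phi_\theta(v_{k+1}).$$
The upper bound in (Kγ) therefore gives
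$$\kappa(|x_{k+1}-x_k|)\le1+(v_{k+1}-v_k)\cdot\theta+C\big(\Phi_\theta(v_k)+\Phi_\theta(v_{k+1})\big).$$
When we sum over $k$, the linear terms telescope. By (2.2), joining the ends of this path to $x$ and $x'$ costs at most $C$. This proves (5.4).

**Case 2: The kernel satisfies (KU) and $d\ge4$.** Put $t:=\ell^{2d/(d+3)}$ and $Z_\theta:=Z_\theta(t,\sqrt t)$. Define
$$f(y,\theta):=t+\big|\{\lambda\in[0,2]:\ X\cap(y+\lambda\theta+Z_\theta)=\emptyset\}\big| .$$
By Lemma 5.1, $\mathbb Ef\le t+C\ell^dt^{-(d+1)/2}\le Ct$.

Let $G$ be the closed set of those $\lambda\in\mathbb R$ for which $x+\lambda\theta+Z_\theta$ meets $X$. For small $\rho_0$ we have $\sqrt d\,\ell\le\sqrt t$. Projecting nearby points of $X$ to the line $x+\mathbb R\theta$ then shows that every real number is within $\sqrt d\,\ell$ of $G$. Put $b:=1-6t$ and
$$\lambda_0:=\max\big(G\cap(-\infty,0]\big),\qquad\lambda_{k+1}:=\max\big(G\cap(-\infty,\lambda_k+b]\big).$$
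For small $\rho_0$ we have $\lambda_0\ge-1/4$ and $\lambda_{k+1}\ge\lambda_k+1/2$. Let $J$ be the last index with $\lambda_J\le\Lambda$, so that $\lambda_J>\Lambda-1$.

For $k\le J$ choose $x_k\in X\cap(x+\lambda_k\theta+Z_\theta)$. These points are within distance $2$ of $[x,x']\subset V'$, so they belong to $Y$. Consecutive ones are adjacent, because
$$|x_{k+1}-x_k|^2\le(b+2t)^2+4t=1-4t+16t^2\le1 .$$
Hence $D_Y(x,x')\le J+C$.

The interval $(\lambda_{k+1},\lambda_k+b]$ misses $G$, so it lies in $(\lambda_{k+1},\lambda_{k+2})$. For $k<J$ these intervals are therefore disjoint subsets of $[0,\Lambda+1]\setminus G$. Consequently
$$Jb=\lambda_J-\lambda_0+\sum_{k<J}(\lambda_k+b-\lambda_{k+1})\le\Lambda+1+\big|[0,\Lambda+1]\setminus G\big| .$$
Since $1/b\le1+12t\le2$, this proves (5.4). ∎

**Proof of Corollary 1.3.** The lower bound is Theorem 1.1. For the upper bound, let $0<\tau<\tau^*(\rho)$. Then $H(x,p)=|p|/(1+\tau)$ is attained by some sequence of clouds. By Lemma 2.1, a subsequence of $(d_n)$ converges uniformly to a metric $\delta$ with $\operatorname{Lip}_\delta=\mathcal E_H$. A metric is determined by its $1$-Lipschitz functions, so (2.3) gives $\delta(x,y)=(1+\tau)|x-y|$. Passing to the limit in Theorem 1.2(i) yields $\tau\le C\tau_+(\rho)$. ∎

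## 6 Application to Ground States

Let $\mathcal O\subset\overline\Omega$ be finite and nonempty, let $g=0$, and let $1\le p<\infty$. As in [8, 19], a ground state is a minimizer of $E_{n,\rm cons}$ on the unit sphere of $L^p(\Omega)$.

The function $d_n(\cdot,\mathcal O):=\min_{z\in\mathcal O}d_n(\cdot,z)$ has constrained energy at most one. Every $u$ of finite energy satisfies $|u|\le E_{n,\rm cons}(u)\,d_n(\cdot,\mathcal O)$. So, if some vertex is unlabeled, the unique nonnegative ground state is the normalization of $d_n(\cdot,\mathcal O)$. This characterization is due to Bungert, Korolev and Burger [8]. In the regime of [19], the limit is a multiple of the Euclidean distance function. At bounded degree we obtain the following.

**Corollary 6.1.**

*(i) For the clouds constructed for Theorem 1.1 and every $\mathcal O$, the nonnegative ground states converge uniformly to $d_F(\cdot,\mathcal O)/\|d_F(\cdot,\mathcal O)\|_{L^p}$.*

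*(ii) Let $\Omega_n$ be any cloud with $r_n\le\rho s_n$, and let $\mathcal O$ consist of $k$ independent uniform points of $\Omega$. Then*
$$\mathbb E\,\|d_n(\cdot,\mathcal O)-\operatorname{dist}(\cdot,\mathcal O)\|_{L^1}\le Ck\big(s_n+\tau_+(\rho)\big).$$

*(iii) For the cloud of Theorem 1.2(ii) and every $\mathcal O$,*
$$\|d_n(\cdot,\mathcal O)-\operatorname{dist}(\cdot,\mathcal O)\|_{L^1}\ge c\,\tau_-(\rho)\,\|\operatorname{dist}(\cdot,\mathcal O)\|_{L^1}-Cs_n .$$

*Proof.* Part (i) follows from the uniform convergence $d_n\to d_F$. For (ii), bound the difference of the two minima by $\sum_{z\in\mathcal O}\big|d_n(x,z)-|x-z|\big|$ and apply Theorem 1.2(i). For (iii), Theorem 1.2(ii) gives $d_n(x,\mathcal O)\ge(1+c\tau_-(\rho))\operatorname{dist}(x,\mathcal O)-Cs_n$ for all $x\in\Omega$, and we integrate. ∎

## 7 Conclusion and Future Work

At any fixed small ratio of resolution to bandwidth, the continuum limit of Lipschitz learning can be any Finsler functional in a neighborhood of the Euclidean one. A vanishing fraction of the data is enough to select it. We determined the size of this neighborhood up to constants for all kernels of order $\gamma\in[1,2]$, and for unweighted graphs in the plane. For unweighted graphs its exponent equals one exactly when $d\le3$.

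Two gaps remain, both for unweighted graphs. We do not know whether the logarithm for $d=3$ is necessary. For $d\ge4$ we only know that the exponent lies between $2d/(d+3)$ and $\min\{(d-1)/2,\ 2d/(d+1)\}$. Our upper bound counts every empty cylinder along a line as a delay, whereas the slab construction needs them to be precisely spaced. An improvement would probably have to use this spacing, perhaps through finer incidence estimates such as those of [11].

## References

[1] E. Arias-Castro, A. Channarond, B. Pelletier, N. Verzelen. On the estimation of latent distances using graph distances. *Electron. J. Stat.* 15 (2021). arXiv:1804.10611.

[2] J. Athreya, G. Margulis. Logarithm laws for unipotent flows, I. *J. Mod. Dyn.* 3 (2009).

[3] I. Bárány, D. Larman. The convex hull of the integer points in a large ball. *Math. Ann.* 312 (1998).

[4] J. Beck. Irregularities of distribution. I. *Acta Math.* 159 (1987).

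[5] A. Braides, G. Buttazzo, I. Fragalà. Riemannian approximation of Finsler metrics. *Asymptot. Anal.* 31 (2002).

[6] L. Bungert, J. Calder, T. Roith. Uniform convergence rates for Lipschitz learning on graphs. *IMA J. Numer. Anal.* 43 (2023). arXiv:2111.12370.

[7] L. Bungert, J. Calder, T. Roith. Ratio convergence rates for Euclidean first-passage percolation: applications to the graph infinity Laplacian. *Ann. Appl. Probab.* 34 (2024). arXiv:2210.09023.

[8] L. Bungert, Y. Korolev, M. Burger. Structural analysis of an L-infinity variational problem and relations to distance functions. *Pure Appl. Anal.* 2 (2020).

[9] D. Burago. Periodic metrics. *Adv. Soviet Math.* 9 (1992).

[10] J. Calder. Consistency of Lipschitz learning with infinite unlabeled data and finite labeled data. *SIAM J. Math. Data Sci.* 1 (2019). arXiv:1710.10364.

[11] A. Cohen, C. Pohoata, D. Zakharov. Lower bounds for incidences. *Invent. Math.* (2025).

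[12] A. Davini. On the relaxation of a class of functionals defined on Riemannian distances. *J. Convex Anal.* 12 (2005).

[13] A. Davini, M. Ponsiglione. Homogenization of two-phase metrics and applications. *J. Anal. Math.* 103 (2007).

[14] J. Díaz, D. Mitsche, G. Perarnau, X. Pérez-Giménez. On the relation between graph distance and Euclidean distance in random geometric graphs. *Adv. Appl. Probab.* 48 (2016). arXiv:1404.4757.

[15] A. Garroni, M. Ponsiglione, F. Prinari. From 1-homogeneous supremal functionals to difference quotients: relaxation and Γ-convergence. *Calc. Var. Partial Differential Equations* 27 (2006).

[16] L. Guth, N. Solomon, H. Wang. Incidence estimates for well spaced tubes. *Geom. Funct. Anal.* 29 (2019).

[17] H. Kesten. Aspects of first passage percolation. *Lecture Notes in Math.* 1180, Springer (1986).

[18] R. Kyng, A. Rao, S. Sachdeva, D. Spielman. Algorithms for Lipschitz learning on graphs. *Proc. COLT* (2015).

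[19] T. Roith, L. Bungert. Continuum limit of Lipschitz learning on graphs. *Found. Comput. Math.* 23 (2023). arXiv:2012.03772.

[20] S. Mercer, Y. van Gennip. Uniform Sobolev inequalities on geometric graphs. arXiv:2607.16948 (2026).
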